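\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\CVaR}{\operatorname{CVaR}_{\alpha}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{PAC Tail-Risk Safety of Monte Carlo Tree Search\\ from a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo Tree Search (MCTS) planner that constrains Conditional Value-at-Risk (CVaR) sees only an empirical version of that risk. The PAC safety theorem of Zhang, Ghosh and Lan states that, for $K$ normalized costs, the empirical constraints imply the true ones up to $\eps$, with probability $1-\delta$, after $4\ln(2K/\delta)/((1-\alpha)^2\eps^2)$ rollouts. We give a half-page proof from first principles. It averages one Bernoulli supermartingale over the cost threshold and applies Jensen's inequality. It needs no duality, quantile estimate, bias bound or quoted concentration inequality. The proof also gives more: $2\ln(1+K/\delta)/((1-\alpha)\eps^2)$ rollouts suffice, one event covers all larger sample sizes and all levels $\alpha$, and the rollouts may be chosen adaptively. The same averaging step proves the companion safety theorem for Wasserstein ambiguity sets.
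\end{abstract}

\section{Introduction}

Monte Carlo Tree Search evaluates decisions by simulating their consequences. When a rare failure matters more than typical performance, the mean simulated cost is a poor guide, and it is natural to constrain the mean of the worst $1-\alpha$ fraction of outcomes, called $\CVaR$. Zhang, Ghosh and Lan~\cite{zgl} build this constraint into two planners, CVaR-MCTS and W-MCTS. Their main result, the PAC guarantee of their title, is \cite[Theorem~1]{zgl}: with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\widehat{\operatorname{CVaR}}_\alpha\le\btau
\ \Longrightarrow\
\CVaR\le\btau+\eps\one
\qquad\text{for all } N\ge\frac{4\ln(2K/\delta)}{(1-\alpha)^2\eps^2}.
\end{equation}
Here $N$ counts the rollouts at a node, $K$ counts the constraints, and we have inserted their parameter $\beta_C=\sqrt2$. Rollout costs are scaled to $[0,1]$, as in their proof. Without this scaling the statement is false (Proposition~\ref{prop:lower}).

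The difficulty is that the empirical CVaR is a minimum of sample means over a threshold, and the minimizing threshold depends on the data. The argument in \cite{zgl} applies Hoeffding's inequality at one fixed threshold and then uses the result for the supremum over thresholds, which leaves this difficulty open. Known ways to close the gap bring in a uniform deviation inequality, a separate bound on the bias, or an analysis at the population optimizer. This leads to our question: \emph{can tail safety be derived from the exponential moment of a single Bernoulli variable?}

\textbf{First}, we show that it can. CVaR is an integral of clipped tail probabilities. By Jensen's inequality, the exponential of an average over thresholds is at most the average of the exponentials. So each threshold can be treated alone, where the data are Bernoulli variables, and nothing is paid for the continuum of thresholds. A two-case inequality removes the clipping. The complete argument is Appendix~\ref{app:main}.

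\textbf{Second}, the Wasserstein distance on $[0,1]$ is also an integral over thresholds. The same step therefore proves the safety theorem for W-MCTS \cite[Theorem~4]{zgl}.

In summary, we obtain (i) an elementary proof of~\eqref{eq:source}, with the sample size reduced by a factor of at least $2/(1-\alpha)$ and independence removed; and (ii) a proof of the W-MCTS guarantee with a smaller failure probability. The convergence and regret statements of \cite{zgl} (Theorems~2, 3 and~5 there) are separate claims, which we neither use nor prove.

\section{Background}

\noindent\textbf{Concentration of CVaR.}
Deviation bounds for bounded i.i.d.\ samples go back to Brown~\cite{brown} and Wang and Gao~\cite{wanggao}. For a fixed sample size, linear dependence on $1/(1-\alpha)$ is known from this work; Wang, Kallus and Sun~\cite{wks} give a treatment based on the quantile integral. The shortest proofs we know follow one of three routes.
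\begin{itemize}
\item \emph{Through the whole distribution.} Thomas and Learned-Miller~\cite{thomas} use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart}, and Bhat and Prashanth~\cite{bhat} use Wasserstein concentration. The reductions are brief because the quoted theorem handles all thresholds at once.
\item \emph{Through bounded differences.} A standard argument bounds the bias of the estimator and then invokes McDiarmid's inequality~\cite{mcdiarmid} for its fluctuation.
\item \emph{Through the population optimizer.} Mhammedi, Guedj and Williamson~\cite{mgw} reduce the problem to sample means, and theirs is the work closest to ours in aim. They take an optimal density in the dual representation of CVaR, compare the estimator with a relaxed one, and combine two Bernstein-type bounds. Guigues, Juditsky and Nemirovski~\cite{gjn} treat general convex stochastic programs by controlling the sampled value and gradient at a minimizer.
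\end{itemize}
Our proof has one probabilistic estimate, and it follows from $1-y\le e^{-y}$. No optimizer is chosen, so atoms need no special care. The three routes also address independent samples of a fixed size, whereas here adaptivity and the quantifier ``for all $N$'' come from that same estimate.

\medskip
\noindent\textbf{Sequential estimation.}
For i.i.d.\ data, time-uniform bounds are available for quantiles~\cite{hr} and for CVaR~\cite{akj}. For adaptive data, Mineiro and Howard~\cite{mh} estimate the average of the conditional laws, and we adopt their target. They combine Bernoulli martingales at individual thresholds by a union bound over grids. Hultberg, Zachariah and Ribeiro~\cite{hzr} instead sum exponential processes over a data-driven partition. Such bands for the distribution function need not shrink uniformly, because the DKW inequality has no analogue under arbitrary dependence~\cite{rst}. CVaR requires only an integral of the error, so this obstruction does not arise.

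\medskip
\noindent\textbf{Ingredients.}
The tools are classical. Formula~\eqref{eq:tail} below is the distortion representation of CVaR~\cite{dhaene}. The Bernoulli supermartingale is the one behind the multiplicative Chernoff bound for adapted sequences~\cite{freedman}, and the stopping argument is Ville's~\cite{ville}. Averaging supermartingales is the method of mixtures~\cite{robbins}, and using Jensen's inequality on an average of dependent variables is a device of Hoeffding~\cite[Section~5]{hoeffding}. Our contribution is to mix over the cost threshold and to connect the mixture to CVaR by the clipping inequality~\eqref{eq:clip}. To our knowledge this proof is new.

\section{Preliminaries}

\noindent\textbf{CMDP.}
A constrained Markov decision process (CMDP) carries $K$ one-step costs $c^{(k)}(s,a)\in[0,1]$. Over a horizon $H$ they add up to the vector $C_H=\sum_{t=0}^{H-1}c(s_t,a_t)$. We work with $Z=C_H/H\in[0,1]^K$ and measure the budget $\btau$ and the accuracy $\eps$ on this scale. Vector inequalities are coordinatewise.

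\medskip
\noindent\textbf{CVaR.}
For a law $P$ on $[0,1]$ with distribution function $F$, define
\[
\VaR_u(P)=\inf\{z:F(z)\ge u\},\qquad
\CVaR(P)=\frac1{1-\alpha}\int_\alpha^1\VaR_u(P)\,du\in[0,1].
\]
We have $\VaR_u(P)>x$ exactly when $u>F(x)$. Writing $\VaR_u(P)=\int_0^1\one\{u>F(x)\}\,dx$ and integrating over $u$ first gives
\begin{equation}\label{eq:tail}
(1-\alpha)\CVaR(P)=\int_0^1\min\{1-F(x),\,1-\alpha\}\,dx .
\end{equation}
This is the only representation we use. The definition agrees, for every $P$, with the formula $\min_v\{v+\E_P(Z-v)^+/(1-\alpha)\}$ used in the appendix of \cite{zgl}; see~\cite{ru,at}. For a law on $[0,1]^K$, $\CVaR$ is the vector of the CVaRs of its marginals.

\medskip
\noindent\textbf{Rollouts.}
Fix a node or an edge of the search tree, and let $Z_1,Z_2,\dots\in[0,1]^K$ be the normalized costs recorded there. If there are only finitely many, extend the sequence by zeros. Let $\F_{i-1}$ be the history of the search just before the $i$th simulation from that node or edge, so that $Z_i$ is $\F_i$-measurable. We assume nothing else. With $P_i$ the conditional law of $Z_i$ given $\F_{i-1}$, put
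\[
\widehat P_N=\frac1N\sum_{i=1}^N\delta_{Z_i},\qquad
\overline P_N=\frac1N\sum_{i=1}^NP_i .
\]
The empirical risk is $\CVaR(\widehat P_N)$ and the true risk is $\CVaR(\overline P_N)$. The safety proofs in \cite{zgl} treat the rollouts as i.i.d.\ with a law $P$, and then $\overline P_N=P$. In general, $\overline P_N$ is the cost law of the policy that picks one of the $N$ rollout policies uniformly at random and runs it afresh.

\subsection{CVaR-MCTS}

CVaR-MCTS selects actions by an upper-confidence score from which a Lagrangian penalty on the empirical CVaR is subtracted. Its safety guarantee concerns only the recorded costs, so we state it for an arbitrary selection rule. All proofs are in the appendix.

\begin{Theorem}[PAC safety]\label{thm:main}
Fix $\eps>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\CVaR(\overline P_N)\le\CVaR(\widehat P_N)+\eps\one
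\qquad\text{for all $\alpha\in(0,1)$ and all }N\ge\frac{2\ln(1+K/\delta)}{(1-\alpha)\,\eps^2}.
\end{equation}
On this event, for every such $N$, $\CVaR(\widehat P_N)\le\btau$ implies $\CVaR(\overline P_N)\le\btau+\eps\one$.
\end{Theorem}

Since $1+K/\delta\le2K/\delta$ and $1-\alpha\le1$, every $N$ allowed in~\eqref{eq:source} is allowed in~\eqref{eq:main}. The i.i.d.\ case therefore contains \cite[Theorem~1]{zgl}. Because one event serves all $N$, the bound applies at the random visit count reached when the search stops. To cover $n$ specified nodes together, replace $\delta$ by $\delta/n$. To obtain accuracy $\eps$ for the unnormalized cost $C_H$, replace $\eps$ by $\eps/H$.

The next example shows that neither the horizon nor the factor $1/(1-\alpha)$ can be dropped.

\begin{Proposition}[Unseen hazards]\label{prop:lower}
Let $H\ge2$, $\alpha\in(0,1)$ and $0<\eps\le1/8$. There is a CMDP with one action and one cost whose rollouts from the root are i.i.d.\ with a law $P$ satisfying
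\[
\CVaR(P)\ge2\eps,\qquad
\Pr\bigl[\CVaR(\widehat P_N)=0\bigr]\ge e^{-8(1-\alpha)\eps N}\quad\text{for every }N\ge1.
\]
\end{Proposition}

With budget $\tau=0$, the safety implication thus requires $N\ge\ln(1/\delta)/(8(1-\alpha)\eps)$, so the dependence on $\alpha$ in Theorem~\ref{thm:main} has the right order. Replacing $\eps$ by $\eps/H$ shows that accuracy $\eps$ for $C_H$ requires a sample size that grows with $H$. The statement in \cite{zgl} is printed with the symbol $C_H$ and a sample size free of $H$. It must therefore be read on the normalized scale that its proof uses.

\subsection{W-MCTS}

For laws on $[0,1]$ with distribution functions $F$ and $G$, the first-order Wasserstein distance equals $W_1=\int_0^1|F(x)-G(x)|\,dx$~\cite{vallender}. After $N$ rollouts, W-MCTS guards against all laws within distance $\eps_N=\eps_0/\sqrt N$ of the empirical one. It does so by adding $L_C\eps_N$ to the empirical CVaR, where $L_C=1/(1-\alpha)$. A superscript $(k)$ denotes the $k$th marginal.

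\begin{Theorem}[Wasserstein safety]\label{thm:w}
Fix $N\ge1$, $\alpha\in(0,1)$ and $\eps_0>0$. Call constraint $k$ certified if $\CVaR(\widehat P_N^{(k)})+L_C\eps_N\le\tau_k$. For each $k$:
\begin{enumerate}
\item[(a)] If $k$ is certified, every law $Q$ on $[0,1]$ with $W_1(Q,\widehat P_N^{(k)})\le\eps_N$ satisfies $\CVaR(Q)\le\tau_k$.
\item[(b)] With probability at least $1-2e^{-2\eps_0^2}$, we have $W_1(\overline P_N^{(k)},\widehat P_N^{(k)})\le\eps_N$.
\end{enumerate}
If the rollouts are i.i.d.\ with law $P$, then with probability at least $1-2e^{-2\eps_0^2}$, certification of all $K$ constraints implies $\CVaR(P)\le\btau$.
\end{Theorem}

This gives \cite[Theorem~4]{zgl}, whose failure probability has an additional term $2/N^2$ (the sample size is called $T$ there). For i.i.d.\ rollouts, part~(b) is a known consequence of the DKW inequality with Massart's constant~\cite{massart}. Our proof reaches the same constant without that inequality and without independence.

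\section{Numerical Evaluation}

Table~\ref{tab:n} evaluates the two sufficient sample sizes. The entries come from the formulas, and no simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{lrrr}
\toprule
 & $\alpha=0.5$ & $\alpha=0.9$ & $\alpha=0.99$\\
\midrule
Bound~\eqref{eq:source}, from \cite{zgl} & 5{,}903 & 147{,}556 & 14{,}755{,}518\\
Theorem~\ref{thm:main} & 1{,}218 & 6{,}090 & 60{,}891\\
\bottomrule
\end{tabular}
\caption{Sufficient numbers of rollouts for $K=1$, $\delta=0.05$ and $\eps=0.1$.}
\label{tab:n}
\end{table}

\section{Conclusion and Future Work}

Both safety guarantees follow from writing the error as an integral over cost thresholds and moving the exponential inside the integral. For an adaptive search, the certified object is the uniform mixture of the rollout policies. Certifying the final greedy policy from the same samples would require control of how the policies change during the search, which we leave open.

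{\small
\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

}

\appendix
\section{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By a union bound it suffices to treat one coordinate with failure probability $\delta/K$, so let $Z_i\in[0,1]$. Put $\theta=1-e^{-\eps}>0$, which satisfies $\eps-\eps^2/2\le\theta\le\eps$. For $x\in[0,1]$ let $p_i(x)=P_i((x,1])$, and define the expected and observed exceedance counts
\begin{equation}\label{eq:counts}
A_N(x)=\sum_{i=1}^Np_i(x),\qquad B_N(x)=\sum_{i=1}^N\one\{Z_i>x\}.
\end{equation}

\emph{The supermartingale.} We have
\[
\E\bigl[e^{-\eps\one\{Z_i>x\}}\mid\F_{i-1}\bigr]=1-\theta p_i(x)\le e^{-\theta p_i(x)} .
\]
By Tonelli's theorem, it follows that
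\[
M_N=\int_0^1e^{\theta A_N(x)-\eps B_N(x)}\,dx
\]
is a nonnegative supermartingale with $M_0=1$. If $\sigma$ is the first time it exceeds $K/\delta$, then $(K/\delta)\Pr[\sigma\le n]\le\E M_{\min\{\sigma,n\}}\le1$ for every $n$. So with probability at least $1-\delta/K$ we have $M_N\le K/\delta$ for all $N$. We work on this event, which does not depend on $\alpha$.

\emph{From the supermartingale to CVaR.} Fix $N\ge1$ and $\alpha$, and write $m=(1-\alpha)N$, $\rho=\CVaR(\overline P_N)$ and $\hat\rho=\CVaR(\widehat P_N)$. Multiplying~\eqref{eq:tail} by $N$ gives
\[
m\rho=\int_0^1\min\{A_N(x),m\}\,dx,\qquad m\hat\rho=\int_0^1\min\{B_N(x),m\}\,dx .
\]
For all $a,b\ge0$,
\begin{equation}\label{eq:clip}
e^{\theta\min\{a,m\}-\eps\min\{b,m\}}\le1+e^{\theta a-\eps b}.
\end{equation}
Indeed, the exponent on the left is at most $(\theta-\eps)m\le0$ if $b\ge m$, and at most $\theta a-\eps b$ if $b<m$. Jensen's inequality and~\eqref{eq:clip} now give
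\[
e^{m(\theta\rho-\eps\hat\rho)}
\le\int_0^1e^{\theta\min\{A_N(x),m\}-\eps\min\{B_N(x),m\}}\,dx
\le1+M_N\le1+K/\delta .
\]
Since $0\le\rho\le1$, we have $\theta\rho\ge\eps\rho-\eps^2/2$. Taking logarithms and dividing by $\eps m$ yields
\[
\rho-\hat\rho\le\frac\eps2+\frac{\ln(1+K/\delta)}{\eps m}.
\]
The right side is at most $\eps$ when $m\ge2\ln(1+K/\delta)/\eps^2$, which is the condition in~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $p=4(1-\alpha)\eps\le(1-\alpha)/2$. The initial state has cost $0$. With probability $p$ it leads to an absorbing state of cost $1$ per step, and otherwise to an absorbing state of cost $0$. Thus $Z=(H-1)/H$ with probability $p$, and $Z=0$ otherwise. By~\eqref{eq:tail},
\[
\CVaR(P)=\frac{H-1}{H}\cdot\frac p{1-\alpha}\ge2\eps .
\]
All $N$ rollouts have cost $0$ with probability $(1-p)^N$, which is at least $e^{-2pN}$ because $p\le1/2$.
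\end{proof}

\subsection{Proof of Theorem~\ref{thm:w}}

\begin{proof}
Fix $k$ and drop the superscript. The map $y\mapsto\min\{y,1-\alpha\}$ is $1$-Lipschitz, so~\eqref{eq:tail} gives $\CVaR(Q)\le\CVaR(\widehat P_N)+L_CW_1(Q,\widehat P_N)$. This proves (a).

For (b), let $D(x)=A_N(x)-B_N(x)$ with the counts in~\eqref{eq:counts}, and let $W=W_1(\overline P_N,\widehat P_N)$. Then $NW=\int_0^1|D(x)|\,dx$. A Bernoulli variable $X$ of mean $p$ satisfies $\ln\E e^{\lambda(p-X)}\le\lambda^2/8$ for every real $\lambda$. This is Hoeffding's lemma: the left side and its derivative vanish at $0$, and its second derivative is a Bernoulli variance, hence at most $1/4$. Conditioning successively gives $\E e^{\pm\lambda D(x)}\le e^{N\lambda^2/8}$. For $\lambda>0$, Jensen's inequality then yields
\[
\E e^{\lambda NW}\le\int_0^1\E\bigl[e^{\lambda D(x)}+e^{-\lambda D(x)}\bigr]\,dx\le2e^{N\lambda^2/8}.
\]
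Markov's inequality with $\lambda=4\eps_N$ gives $\Pr[W>\eps_N]\le2e^{-2N\eps_N^2}=2e^{-2\eps_0^2}$.

Finally, let the rollouts be i.i.d.\ with law $P$ on $[0,1]^K$. If $\CVaR(P)\le\btau$, there is nothing to prove. Otherwise choose a violated constraint $k$; this choice does not depend on the sample. By (a), $k$ can be certified only if the event in (b) fails for this $k$, which has probability at most $2e^{-2\eps_0^2}$.
\end{proof}

\end{document}
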